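\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^\intercal}

\begin{document}

\title{Fusion of Distance Measurements under Unknown Correlations without Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that cannot track the correlations between their errors usually linearize a distance measurement and apply Split Covariance Intersection. This paper asks whether the linearized problem is the long-range limit of the true one. All nonlinear filters are allowed, provided that their error bound does not depend on the measured values. If the errors are only known to be centered with bounded covariances, the answer is negative. In any network and at any range, an agent cannot improve its bound unless it ranges directly to two perfectly known points. For two agents, further knowledge of the errors makes the measurement useful again. The following results concern the trace and the determinant, and a noise with finite fourth moment. If the squared norm of the relative error has standard deviation at most $\tau$, the linearized condition for improvement is necessary and sufficient at range $D$ once $\tau/(2D)$ is added to the standard deviation of the helper. For jointly Gaussian errors and an uncertain helper, it holds unchanged at every range. With bounded moments of order $p>2$, no noise, and an uncertain helper that is useful in the linearized model, the optimal cost tends to the linearized one at the rate $D^{-\min(p-2,1)}$. This rate is sharp for generic covariances.
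\end{abstract}

\section{Introduction}

Vehicles that lose their satellite signals can still locate themselves by exchanging estimates and measuring the distances between them. These exchanges correlate their errors, and a large network cannot keep track of the correlations. Each agent therefore maintains a \emph{consistent} estimator, that is, an unbiased estimate together with an upper bound on its covariance. The appeal of this approach is that its guarantees require no other knowledge of the distribution of the errors.

For linear observations, the tools are well understood. Covariance Intersection (CI) \cite{ci} and Split Covariance Intersection (SCI) \cite{sci} preserve consistency, and each is the best linear fusion of two estimators under its own assumptions \cite{reinhardt,cros25}. Cros, Amblard, Prieur and Da Rocha \cite{cros23} applied SCI to a linearized distance between an agent $A$ and a helper $B$, and determined when it improves the bound of $A$. Let $\sigma_A^2$ and $\sigma_B^2$ be the variance bounds along the line of sight. For the determinant in dimension $n$, their condition is $\sigma_B^2<\sigma_A^2/n$. They regard the linearization as acceptable for distant agents and leave the nonlinear observation open.

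The nonlinearity has mostly been treated as a question of filter design. CI has been applied in transformed state spaces \cite{noack}, SCI has been combined with the unscented transform for range measurements \cite{olawoye}, and recent range-based schemes still linearize \cite{tu}. Covariance bounds for quadratic observations are obtained in \cite{jiang} under assumptions that include an exact predicted covariance. Set-membership methods give guarantees for nonlinear ranges when the errors are bounded \cite{domingos,calafiore}. It is also well known that distances suffer from flip ambiguities \cite{moore}. However, we have found no result on what the \emph{best possible} filter can guarantee from a true distance and consistent estimators. In particular, it does not seem to have been asked whether the conditions of \cite{cros23} are recovered at long range.

This paper answers that question for a single update. The first contribution is a lower bound for arbitrary networks under consistency alone, which is attained when there is no noise. It shows that distances to uncertain agents cannot make an improvement possible, however distant, numerous and accurate these agents are. The second contribution describes, for two agents, what restores the linearized theory. A bound on the variance of the second-order term gives a necessary and sufficient condition with an explicit critical range. Jointly Gaussian errors give the conditions of \cite{cros23} at every range. Moments of order $p>2$ give convergence to the linearized optimum for zero or Gaussian noise, at a rate that is generically sharp without noise. All the lower bounds hold for arbitrary measurable filters, and the upper bounds for two agents come from modified SCI filters.

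Section~\ref{sec:problem} states the problem, and Section~\ref{sec:network} treats networks under consistency alone. Section~\ref{sec:sci} adapts SCI to the true distance, and Section~\ref{sec:use} applies it to three classes of errors. Section~\ref{sec:discussion} comments on the results with an example, and Section~\ref{sec:conclusion} lists open questions.

\bigbreak
\textbf{Notation.}
The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=(\E|X|^p)^{1/p}$ for a scalar random variable $X$. The Loewner order is written $\preceq$. For $P\succ0$, the ellipsoid $\mathcal E_P$ is $\{x : x\T P^{-1}x\le1\}$, which is also $\{x : xx\T\preceq P\}$. The dimension satisfies $n\ge2$.

\section{Problem statement}\label{sec:problem}

Consider finitely many agents with positions $x_i\in\mathbb R^n$, estimates $\hat x_i$ and errors $\tilde x_i=x_i-\hat x_i$. The estimates are treated as constants, so all moments are conditional on them. Each agent holds a matrix $P_i$, which is either positive definite or zero. In the second case the agent is called an \emph{anchor}.

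\begin{definition}
A joint law of the errors is \emph{consistent} if $\E[\tilde x_i]=0$ and $\E[\tilde x_i\tilde x_i\T]\preceq P_i$ for every $i$. The class of consistent laws is denoted $\mathcal C$.
\end{definition}

Some pairs of agents, called \emph{neighbors}, measure
\[
z_{ij}=\|x_i-x_j\|+\nu_{ij}.
\]
The noise vector has a known law, is centered with finite variance, and is independent of the errors. It may be zero. The vector $z$ gathers all the measurements of the network.

Fix an agent $A$ that is not an anchor, and a cost function $J$ that is nondecreasing for the Loewner order.

\begin{definition}
A \emph{filter} is an estimator $\hat x_F=\hat x_A+\phi(z)$, with $\phi$ measurable, together with a constant matrix $P_F$. It is \emph{conservative} over a class of laws if its error $\tilde x_F=x_A-\hat x_F$ satisfies $\E[\tilde x_F\tilde x_F\T]\preceq P_F$ for every law of the class. It is \emph{pertinent} if, in addition, $J(P_F)<J(P_A)$.
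\end{definition}

The term ``pertinent'' comes from \cite{cros23}. As there, $P_F$ does not depend on $z$, while both $\phi$ and $P_F$ may depend on all the $\hat x_i$ and $P_i$. Unlike there, the filter may be nonlinear and biased. Any bias is counted in the mean-squared error.

\begin{problem}\label{pb}
Given a class of consistent laws, decide whether a pertinent filter exists, and find the infimum of $J(P_F)$ over conservative filters.
\end{problem}

\section{Filtering under consistency alone}\label{sec:network}

Let $L$ be the span of the differences $\hat x_i-\hat x_j$, where $i$ and $j$ are anchors and neighbors of $A$. Let the rows of $H$ form a basis of $L$, and set
\[
P^*=P_A-P_AH\T(HP_AH\T)^{-1}HP_A,
\]
with $P^*=P_A$ if $L=\{0\}$.

\begin{theorem}\label{th:network}
Every filter that is conservative over $\mathcal C$ satisfies $P_F\succeq P^*$. If the measurements are noise-free, an unbiased filter attains $P^*$.
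\end{theorem}

\begin{proof}
Attainment uses the usual differences of squared ranges, see, e.g., \cite{beck,calafiore}. For two neighboring anchors and no noise,
\begin{equation}\label{eq:diff}
z_{Ai}^2-z_{Aj}^2=\|\hat x_A-\hat x_i\|^2-\|\hat x_A-\hat x_j\|^2+2(\hat x_j-\hat x_i)\T\tilde x_A .
\end{equation}
Thus $H\tilde x_A$ is observed. The choice $\phi=P_AH\T(HP_AH\T)^{-1}H\tilde x_A$ leaves an error $K\tilde x_A$ with $KP_AK\T=P^*$.

For the lower bound, write $N(X)=\|X\|_2$. Fix $v$ with $v\T P^*v>0$, fix $\lambda\in(0,1)$, and set $\xi=\lambda P^*v/\sqrt{v\T P^*v}$. Since $HP^*=0$ and $P^*P_A^{-1}P^*=P^*$,
\[
\xi\perp L,\qquad \xi\T P_A^{-1}\xi=\lambda^2,\qquad v\T\xi=\lambda\sqrt{v\T P^*v}.
\]
Hence some affine hyperplane $\Pi$ orthogonal to $\xi$ contains all the anchors that are neighbors of $A$. For each agent that is not an anchor, let $\hat x_i+m_i$ be the orthogonal projection of $\hat x_i$ on $\Pi$. For anchors, let $m_i=0$.

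Let $S$ take each of the values $\pm1$ with probability $\epsilon/2$, and the value $0$ otherwise. Define
\[
\chi=\frac{|S|-\epsilon}{1-\epsilon},\qquad
\tilde x_A=\chi m_A+\frac{S}{N(S)}\,\xi,\qquad
\tilde x_i=\chi m_i\quad(i\ne A).
\]
These errors are centered. Moreover, $N(\chi)\le(N(S)+\epsilon N(1))/(1-\epsilon)$, which tends to $0$ with $\epsilon$. For every vector $r$,
\[
N(r\T\tilde x_A)\le N(\chi)|r\T m_A|+\lambda\sqrt{r\T P_Ar},\qquad
N(r\T\tilde x_i)=N(\chi)|r\T m_i|\quad(i\ne A).
\]
As $P_i\succ0$ whenever $m_i\neq0$, the law is consistent for small $\epsilon$.

When $|S|=1$, all the neighbors of $A$ lie in $\Pi$, and the two possible positions of $A$ are mirror images in $\Pi$. The positions of the other agents depend only on $|S|$. Therefore every measured distance depends only on $|S|$, and $(S,z)$ has the same law as $(-S,z)$. With $W=\chi v\T m_A-v\T\phi(z)$, it follows that both variables $W\pm Sv\T\xi/N(S)$ have the law of $v\T\tilde x_F$. Their difference has norm $2v\T\xi$, so the triangle inequality gives
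\[
\sqrt{v\T P_Fv}\ge N(v\T\tilde x_F)\ge v\T\xi=\lambda\sqrt{v\T P^*v}.
\]
It remains to let $\lambda$ tend to $1$.
\end{proof}

\begin{corollary}\label{cor:anchors}
A pertinent filter over $\mathcal C$ can exist only if two anchors at distinct positions are neighbors of $A$. For the trace and the determinant, and noises with finite fourth moments, this condition is also sufficient.
\end{corollary}

\begin{proof}
Without two such anchors, $P^*=P_A$. With them, subtracting a known constant from the left-hand side of \eqref{eq:diff} gives an observation $h\T\tilde x_A+\zeta$ with $h\ne0$. The term $\zeta$ is centered given the errors, and $\E[\zeta^2]$ is bounded over $\mathcal C$ by a constant $C>0$. The Kalman update then has the conservative bound $P_A-P_Ahh\T P_A/(h\T P_Ah+C)$, whose trace and determinant are smaller than those of $P_A$.
\end{proof}

One could hope to avoid this obstruction by propagating a stronger notion of consistency. The next result rules out the usual candidates.

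\begin{corollary}\label{cor:norms}
Let $N$ be a norm on a space of random variables containing the bounded ones. Assume that $N(X)$ depends only on the law of $|X|$, and that $N(\mathbf 1_\Omega)\to0$ as $\Pr(\Omega)\to0$. Theorem~\ref{th:network} remains true if every bound $\E[\tilde x\tilde x\T]\preceq P$, on the inputs and on the output, is replaced by $N(v\T\tilde x)\le\sqrt{v\T Pv}$ for all $v$.
\end{corollary}

\begin{proof}
The lower bound used only these properties of $N$. For attainment, $N(v\T K\tilde x_A)\le\sqrt{v\T KP_AK\T v}$.
\end{proof}

This covers all the $L^p$ norms with $p<\infty$ and the sub-Gaussian Orlicz norm. It does not cover the $L^\infty$ norm of set-membership estimation.

\section{SCI for a nonlinear distance measurement}\label{sec:sci}

From here on there are two agents $A$ and $B$, and one measurement whose noise $\nu$ has variance $\sigma_m^2$. By Corollary~\ref{cor:anchors}, an improvement requires a class smaller than $\mathcal C$. This section prepares the tools for studying such classes.

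Write $a=\tilde x_A$, $b=\tilde x_B$, $c=a-b$, and $\hat x_A-\hat x_B=Du$ with $D>0$ and $\|u\|=1$. Then
\[
z=\|Du+c\|+\nu .
\]
Define
\[
\sigma_A^2=u\T P_Au,\qquad \sigma_B^2=u\T P_Bu,\qquad
\beta_0=\frac{P_Bu}{\sigma_B},\qquad \ell=\sqrt{\tr P_A}+\sqrt{\tr P_B},
\]
with $\beta_0=0$ if $B$ is an anchor. Note that $\beta_0\beta_0\T\preceq P_B$, that $u\T\beta_0=\sigma_B$, and that $\E\|c\|^2\le\ell^2$ for every consistent law.

For $\omega\in[0,1)$, $s>0$ and $\rho\ge0$, set
\begin{equation}\label{eq:sci}
P(\omega;s,\rho)=\left[(1-\omega)P_A^{-1}+\frac{\omega\,uu\T}{s^2+\omega\rho^2}\right]^{-1},
\qquad
w=\frac{\omega\,P(\omega;s,\rho)\,u}{s^2+\omega\rho^2}.
\end{equation}
With $s=\sigma_B$ and $\rho=\sigma_m$, these are the bound and the gain of the linearized SCI filter of \cite{cros23}. For $s'\ge s$ and $\rho'\ge\rho$, comparing the inverses gives
\begin{equation}\label{eq:compare}
P(\omega;s,\rho)\preceq P(\omega;s',\rho')\preceq\frac{s'^2+\rho'^2-\rho^2}{s^2}\,P(\omega;s,\rho).
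\end{equation}
Finally, let
\[
\sigma_*=\frac{\|P_Au\|}{\sqrt{\tr P_A}}\ \text{ for the trace},\qquad
\sigma_*=\frac{\sigma_A}{\sqrt n}\ \text{ for the determinant}.
\]

\begin{lemma}[{\cite[Theorems 2 and 3]{cros23}}]\label{lem:threshold}
For the trace and the determinant, $J(P(\omega;s,\rho))<J(P_A)$ for some $\omega$ if and only if $s<\sigma_*$.
\end{lemma}

The case $\rho=0$ follows from the case $\rho>0$ by \eqref{eq:compare}. The next lemma isolates the properties that the standard SCI argument needs.

\begin{lemma}\label{lem:upper}
Let $y$ be a function of $z$, and let $e=u\T a-y$. Assume that, for every law of a class and every $v$,
\[
|\E[e\,v\T a]|\le s\sqrt{v\T P_Av},\qquad \E[e^2]\le s^2+\rho^2 .
\]
Then, for every $\omega\in[0,1)$, the filter $\hat x_A+wy$ is conservative with bound $P(\omega;s,\rho)$.
\end{lemma}

\begin{proof}
The case $\omega=0$ is trivial. Otherwise, write $P=P(\omega;s,\rho)$. The error is $Ka+we$, where $K=I-wu\T=(1-\omega)PP_A^{-1}$. With $\alpha=\sqrt{v\T KP_AK\T v}$ and $\gamma=|v\T w|$,
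\[
\E[(v\T\tilde x_F)^2]\le(\alpha+\gamma s)^2+\gamma^2\rho^2
\le\frac{\alpha^2}{1-\omega}+\gamma^2\,\frac{s^2+\omega\rho^2}{\omega}=v\T PP^{-1}Pv. \qedhere
\]
\end{proof}

The lower bounds follow the strategy of \cite{reinhardt,cros25}, which is to exhibit a set that every conservative ellipsoid contains. Let $\mathcal V(s,\rho)$ be the set of $x\in\mathbb R^n$ for which some real $t$ satisfies
\[
q_0(x,t):=x\T P_A^{-1}x+t^2\le1,\qquad
q_1(x,t):=\frac{(u\T x-\rho t)^2}{s^2}+t^2\le1 .
\]
In particular, $\mathcal V(s,0)=\{x\in\mathcal E_{P_A}:|u\T x|\le s\}$.

\begin{lemma}\label{lem:lower}
If $M\succeq xx\T$ for all $x\in\mathcal V(s,\rho)$, then $M\succeq P(\omega;s,\rho)$ for some $\omega\in[0,1)$.
\end{lemma}

\begin{proof}
The set $\mathcal V(s,\rho)$ contains a neighborhood of $0$, so $M\succ0$. By homogeneity, $x\T M^{-1}x\le\max(q_0,q_1)$ for all $(x,t)$. Yuan's lemma \cite{yuan} states that if the maximum of two real quadratic forms is nonnegative everywhere, then so is one of their convex combinations. Hence $x\T M^{-1}x\le(1-\omega)q_0+\omega q_1$ for some $\omega\in[0,1]$ and all $(x,t)$. Minimizing over $t$ gives
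\[
M^{-1}\preceq(1-\omega)P_A^{-1}+\frac{\omega\,uu\T}{s^2+\omega\rho^2}.
\]
The right-hand side is singular for $\omega=1$ because $n\ge2$. Thus $\omega<1$.
\end{proof}

\begin{definition}
A vector $\xi$ is \emph{hidden} in a class if the class contains a law with $a=\eta\xi$, where the scalar $\eta$ satisfies $\E[\eta^2]=1$ and has zero mean given the distance $\|Du+c\|$.
\end{definition}

Under such a law, $\E[\eta\mid z]=0$ because the noise is independent. Then $\E[\tilde x_F\tilde x_F\T]=\xi\xi\T+\E[\phi\phi\T]$, and therefore
\begin{equation}\label{eq:hidden}
P_F\succeq\xi\xi\T\quad\text{for every conservative filter and every hidden }\xi .
\end{equation}
Most hidden vectors below come from a two-point law.

\begin{lemma}\label{lem:two}
Let $\delta\in\mathbb R^n$, $V>0$ and $\gamma=2Du\T\delta/\|\delta\|^2$, with $\gamma=0$ if $\delta=0$. There is a centered variable $\eta$ with variance $V$ such that, surely,
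\[
|\eta|\le\sqrt V+|\gamma|,\qquad \|Du+\eta\delta\|^2=D^2+V\|\delta\|^2 .
\]
\end{lemma}

\begin{proof}
The roots of $t^2+\gamma t=V$ have opposite signs and moduli at most $\sqrt V+|\gamma|$. Let $\eta$ be the centered variable supported on them. Taking expectations in $\eta^2+\gamma\eta=V$ gives its variance. Finally, $\|Du+\eta\delta\|^2=D^2+\|\delta\|^2(\eta^2+\gamma\eta)$.
\end{proof}

\section{Usefulness of the filtering}\label{sec:use}

\subsection{Errors with a bounded second-order term}

For $\tau>0$, let $\mathcal C_\tau$ be the class of consistent laws with $\Var(\|c\|^2)\le\tau^2$. In this subsection and the next, assume that $\E[\nu^4]<\infty$. The filter uses the squared range through
\begin{equation}\label{eq:y}
y=\frac{z^2-D^2-\sigma_m^2}{2D}.
\end{equation}
Expanding the square gives
\begin{equation}\label{eq:e}
e=u\T a-y=u\T b-\frac{\|c\|^2}{2D}-\zeta,\qquad
\zeta=\frac{2\|Du+c\|\,\nu+\nu^2-\sigma_m^2}{2D}.
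\end{equation}
The term $\zeta$ is centered given $(a,b)$. Since $\E\|Du+c\|^2\le D^2+\ell^2$,
\begin{equation}\label{eq:rho}
\E[\zeta^2]+\frac{\ell^4}{4D^2}\le\rho_0^2:=\sigma_m^2+
\frac{\ell^4+4\ell^2\sigma_m^2+4(D+\ell)\,|\E[\nu^3]|+\E[\nu^4]}{4D^2}.
\end{equation}

\begin{theorem}\label{th:tau}
Consider the class $\mathcal C_\tau$, and let $s=\sigma_B+\tau/(2D)$.
\begin{enumerate}
\item[(i)] For every $\omega$, the filter given by \eqref{eq:sci} and \eqref{eq:y} is conservative with bound $P(\omega;s,\rho_0)$.
\item[(ii)] Every conservative filter satisfies $P_F\succeq P(\omega;s,0)$ for some $\omega$.
\item[(iii)] For the trace and the determinant, a pertinent filter exists if and only if
\begin{equation}\label{eq:main}
\sigma_B+\frac{\tau}{2D}<\sigma_* .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $m=\E\|c\|^2\le\ell^2$ and $e_0=u\T b-(\|c\|^2-m)/(2D)$. The variable $e_0$ is centered and $\|e_0\|_2\le s$. The three terms of $e=e_0-m/(2D)-\zeta$ are orthogonal, and the last two are orthogonal to $v\T a$. The Cauchy--Schwarz inequality and \eqref{eq:rho} give the two assumptions of Lemma~\ref{lem:upper}.

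(ii) Let $\xi\in\mathcal V(s,0)$. Since $|u\T\xi|\le s$, there is a $t\in[-1,1]$ such that $\delta=\xi-t\beta_0$ satisfies $|u\T\delta|\le\tau/(2D)$. Take $\eta$ from Lemma~\ref{lem:two} with $V=1$, and set $a=\eta\xi$ and $b=\eta t\beta_0$. This law is consistent, and the distance is constant. Moreover,
\[
\|c\|^2=\|\delta\|^2-2D(u\T\delta)\,\eta
\]
has variance $4D^2(u\T\delta)^2\le\tau^2$. Hence $\xi$ is hidden in $\mathcal C_\tau$. The claim follows from \eqref{eq:hidden} and Lemma~\ref{lem:lower}.

(iii) Combine (i) and (ii) with Lemma~\ref{lem:threshold}, whose condition does not involve $\rho$.
\end{proof}

Without noise, $\rho_0=\ell^2/(2D)$. By \eqref{eq:compare}, the bounds in (i) and (ii) then differ by a factor of at most $1+\ell^4/(2D\sigma_B+\tau)^2$.

\subsection{Particular case of Gaussian errors}

For the rest of the section, $B$ is not an anchor. Let $\mathcal G$ be the class of consistent laws under which $(a,b)$ is jointly Gaussian, possibly degenerate. Let $g$ denote a standard normal variable.

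\begin{theorem}\label{th:gauss}
Consider the class $\mathcal G$ and any $D>0$. Let $\rho_1^2=\rho_0^2+\ell^4/(2D^2)$.
\begin{enumerate}
\item[(i)] For every $\omega$, the filter given by \eqref{eq:sci} and \eqref{eq:y} is conservative with bound $P(\omega;\sigma_B,\rho_1)$.
\item[(ii)] For the trace and the determinant, a pertinent filter exists if and only if $\sigma_B<\sigma_*$.
\item[(iii)] If $\nu$ is Gaussian and $\sigma_m>0$, every conservative filter satisfies, for some $\omega$,
\[
\left(1+\frac{\ell^4}{D^2\sigma_m^2}\right)P_F\succeq P(\omega;\sigma_B,\sigma_m).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The third moments of $(a,b)$ vanish. Thus the three terms of $e$ in \eqref{eq:e} are orthogonal, and the last two are orthogonal to $v\T a$. Since $\E\|c\|^4\le3\ell^4$, Lemma~\ref{lem:upper} applies.

(ii) Sufficiency follows from (i) and Lemma~\ref{lem:threshold}. For necessity, let $\xi\in\mathcal V(\sigma_B,0)$, $a=g\xi$ and $b=g(u\T\xi/\sigma_B)\beta_0$. Then $u\T c=0$, so the distance is an even function of $g$ and $\xi$ is hidden. Apply \eqref{eq:hidden} and Lemmas~\ref{lem:lower} and~\ref{lem:threshold}.

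(iii) Let $x\in\mathcal V(\sigma_B,\sigma_m)$ be nonzero, let $t$ be an associated parameter, and set $\lambda=\sqrt{1-t^2}>0$. Define
\[
\xi=\frac{x}{\lambda},\qquad \beta=\frac{u\T x-\sigma_mt}{\lambda\sigma_B}\,\beta_0,\qquad \delta=\xi-\beta .
\]
The law $(a,b)=(g\xi,g\beta)$ belongs to $\mathcal G$. It satisfies $\|\delta\|\le\ell$ and $1+(u\T\delta)^2/\sigma_m^2=\lambda^{-2}$.

The measurement is $z=h(g)+\nu$, where $h(g)=\|Du+g\delta\|$ is Lipschitz. Almost everywhere,
\[
h'^2=\|\delta\|^2-\big(\|\delta\|^2-(u\T\delta)^2\big)D^2/h^2 .
\]
Jensen's inequality gives $\E[h^{-2}]\ge1/(D^2+\|\delta\|^2)$, and so $\E[h'^2]\le(u\T\delta)^2+\ell^4/D^2$.

We now use the argument of Van Trees \cite{vantrees}. For any square-integrable $\hat g(z)$, integration by parts in $g$ at fixed $z$ gives $\E[(g-\hat g)(g-h'(g)\nu/\sigma_m^2)]=1$. By the Cauchy--Schwarz inequality,
\[
\E[(g-\hat g)^2]\ge\frac1{1+\E[h'^2]/\sigma_m^2}\ge\frac{\lambda^2}{1+\ell^4/(D^2\sigma_m^2)}.
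\]
Applying this to $\hat g=v\T\phi(z)/v\T\xi$, for each $v$ with $v\T\xi\neq0$, yields $(1+\ell^4/(D^2\sigma_m^2))P_F\succeq xx\T$. Lemma~\ref{lem:lower} concludes the proof.
\end{proof}

\subsection{Particular case of marginal moment bounds}

The two previous classes constrain the joint law of the errors. Consider instead an assumption that each agent can make separately. For $p>2$ and $k>1$, let $\mathcal M_{p,k}$ be the class of consistent laws such that, for all $v$,
\[
\|v\T a\|_p\le k\sqrt{v\T P_Av},\qquad \|v\T b\|_p\le k\sqrt{v\T P_Bv}.
\]
Set $\theta=\min(p-2,1)$. The noise only needs a finite variance. For $p>3$, the lower bound uses the condition
\begin{equation}\label{eq:generic}
\beta_0\T P_A^{-1}\beta_0\ne1,
\end{equation}
which holds for generic covariances, and whenever $P_B\prec P_A$.

\begin{theorem}\label{th:moment}
Consider the class $\mathcal M_{p,k}$.
\begin{enumerate}
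\item[(i)] Let $\varepsilon=2k(k\ell)^{1+\theta}D^{-\theta}$, $s=\sigma_B+\varepsilon$ and $\rho^2=\sigma_m^2+2\ell\varepsilon$. For every $\omega$, the filter $\hat x_A+w(z-D)$ is conservative with bound $P(\omega;s,\rho)$.
\item[(ii)] Assume that $p\le3$ or that \eqref{eq:generic} holds. There is a $C>0$, independent of $D$, such that for $D\ge\sigma_B$ every conservative filter satisfies $P_F\succeq P(\omega;\sigma_B+CD^{-\theta},0)$ for some $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $e=u\T b-R-\nu$, where $R=\|Du+c\|-D-u\T c$ is the linearization error. The triangle inequality and the bound $r\le(D^2+r^2)/(2D)$, applied to $r=\|Du+c\|$, give
\[
0\le R\le\min\left(2\|c\|,\frac{\|c\|^2}{2D}\right)\le2\|c\|^{1+\theta}D^{-\theta}.
\]
By Minkowski's inequality, $(\E\|a\|^p)^{2/p}\le\sum_j\|a_j\|_p^2\le k^2\tr P_A$, and likewise for $b$. Hence $\E\|c\|^p\le(k\ell)^p$. Since $1+\theta\le p-1$, it follows that $\|R\|_{p/(p-1)}\le\varepsilon/k$. H\"older's inequality now gives
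\[
|\E[R\,v\T a]|\le\varepsilon\sqrt{v\T P_Av},\qquad
|\E[R\,u\T b]|\le\varepsilon\sigma_B,\qquad
\E[R^2]\le2\E[R\|c\|]\le2\ell\varepsilon .
\]
These bounds imply the assumptions of Lemma~\ref{lem:upper}.

(ii) Let $\varepsilon=CD^{-\theta}$, with $C$ chosen below. By Lemma~\ref{lem:lower}, it is enough to prove that $P_F\succeq\xi\xi\T$ for all $\xi\in\mathcal V(\sigma_B+\varepsilon,0)$. The set of $\xi$ satisfying this inequality is convex and symmetric. Each point of $\mathcal E_{P_A}$ lies on a chord orthogonal to $u$. By \eqref{eq:hidden}, it therefore suffices to show that $\xi$ is hidden when it lies on the boundary of $\mathcal E_{P_A}$ and $q=u\T\xi$ belongs to $[0,\sigma_B+\varepsilon]$.

Let $S$ be a uniform random sign. If $q\le\sigma_B$, take $a=S\xi$ and $b=S(q/\sigma_B)\beta_0$. This law is in $\mathcal M_{p,k}$ and the distance is constant. Assume from now on that $q>\sigma_B$.

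\emph{Case $p>3$.} By \eqref{eq:generic}, the distance $\lambda$ from $\beta_0$ to the boundary of $\mathcal E_{P_A}$ is positive. Take $\eta$ from Lemma~\ref{lem:two} with $\delta=\xi-\beta_0$ and $V=1$, and set $(a,b)=(\eta\xi,\eta\beta_0)$. The distance is constant and $|\eta|\le1+2D\varepsilon/\lambda^2$. With $C=(k-1)\lambda^2/2$, this gives $|\eta|\le k$, so the law is in $\mathcal M_{p,k}$.

\emph{Case $2<p\le3$.} Let $\alpha=\sigma_B/q$, and define $\mu\in(0,1)$ by $(1-\mu)^{1-p/2}=(1+k^p)/2$. Set $a=\eta\xi$, and draw $(\eta,b)$ from the following mixture.
\begin{itemize}
\item With probability $1-\mu$, take $\eta=\alpha S/\sqrt{1-\mu}$ and $b=S\beta_0/\sqrt{1-\mu}$. Then $u\T c=0$.
\item With probability $\mu$, take $b=0$, and take $\eta$ from Lemma~\ref{lem:two} with $\delta=\xi$ and $V=(1-\alpha^2)/\mu$.
\end{itemize}
In each component, the errors are centered and the distance is constant. Overall, $\E[\eta^2]=1$, $\E[bb\T]=\beta_0\beta_0\T$ and $\|v\T b\|_p\le k|v\T\beta_0|$. In the second component, $\gamma=2Dq/\|\xi\|^2\le2D/\sigma_B$. Since $1-\alpha^2\le2\varepsilon/\sigma_B$,
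\[
\E|\eta|^p\le\frac{1+k^p}{2}+\frac{2\varepsilon}{\sigma_B}\left(\frac1{\sqrt\mu}+\frac{2D}{\sigma_B}\right)^{p-2}.
\]
For $D\ge\sigma_B$, the last term is at most $2C\sigma_B^{1-p}(\mu^{-1/2}+2)^{p-2}$. Choose $C$ so that this equals $(k^p-1)/2$. Then the law is in $\mathcal M_{p,k}$ and $\xi$ is hidden.
\end{proof}

The long-range limit follows. Fix $P_A$, $P_B$, $u$ and the law of the noise. Let $J^*(D)$ be the infimum in Problem~\ref{pb} for $\mathcal M_{p,k}$, and let $J_{\mathrm{lin}}=\inf_\omega J(P(\omega;\sigma_B,\sigma_m))$ be the optimal cost of the linearized SCI filter.

\begin{corollary}\label{cor:limit}
Let $J$ be the trace or the determinant, and let $D\to\infty$.
\begin{enumerate}
\item[(i)] If $\nu$ is Gaussian with $\sigma_m>0$ and $k\ge\|g\|_p$, then $J^*(D)=J_{\mathrm{lin}}+O(D^{-\theta})$.
\item[(ii)] Suppose that $\nu=0$, that $\sigma_B<\sigma_*$, and that $p\le3$ or \eqref{eq:generic} holds. Then $J^*(D)-J_{\mathrm{lin}}$ lies between two positive multiples of $D^{-\theta}$.
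\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, Theorem~\ref{th:moment}(i) and \eqref{eq:compare} give $J^*(D)\le J_{\mathrm{lin}}+O(D^{-\theta})$. In case (i), $\mathcal G\subset\mathcal M_{p,k}$, so Theorem~\ref{th:gauss}(iii) gives $J^*(D)\ge J_{\mathrm{lin}}-O(D^{-2})$.

In case (ii), let $f(\omega,s)=J(P(\omega;s,0))$ and fix $s_1\in(\sigma_B,\sigma_*)$. For $s\in[\sigma_B,s_1]$, Lemma~\ref{lem:threshold} gives $\inf_\omega f(\omega,s)\le\inf_\omega f(\omega,s_1)<J(P_A)$. Uniformly in such $s$, the function $f$ tends to $J(P_A)$ as $\omega\to0$ and to infinity as $\omega\to1$. All the minimizers therefore lie in one compact interval $I\subset(0,1)$. On $I\times[\sigma_B,s_1]$, the derivative $\partial_sf$ is continuous and positive, hence at least some $C'>0$. Thus $\inf_\omega f(\omega,s)\ge J_{\mathrm{lin}}+C'(s-\sigma_B)$, and Theorem~\ref{th:moment}(ii) applies.
\end{proof}

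\section{Discussion and numerical example}\label{sec:discussion}

For two agents and $p=2$, Theorem~\ref{th:network} shows that the optimal cost is $J(P_A)$ at every range. In the settings of Corollary~\ref{cor:limit}, any moment above the second recovers the linearized optimum. Consistency is thus the borderline assumption at which the linearization fails. Moving the agents apart makes a flip less likely, but it also makes the flip larger, and the two effects cancel in the variance.

For illustration, take the matrices of \cite{cros23},
\[
P_A=\begin{bmatrix}16&8\\8&9\end{bmatrix},\qquad
P_B=\begin{bmatrix}1&1\\1&4\end{bmatrix},
\]
with $\sigma_m=1$ and $u=(1,0)\T$. The linearized filter that minimizes the determinant reports a variance of about $3.3$ along $u$. Let $D=100$, $b=0$ and $a=\eta\,(4,2)\T$, where $\eta$ comes from Lemma~\ref{lem:two} with $\delta=(4,2)\T$ and $V=1$. Then $\eta\approx0.025$, except with probability about $6\cdot10^{-4}$, when $\eta\approx-40$. This law is consistent, and every filter has a mean-squared error of at least $16$ along $u$.

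Theorem~\ref{th:tau} shows where the second-order term belongs in the error budget. A common practice is to add its variance to that of the measurement noise. This leaves the pertinence condition unchanged, and Theorem~\ref{th:gauss} justifies a correction of this kind for jointly Gaussian errors. Over $\mathcal C_\tau$, the term can be fully correlated with the errors, and its standard deviation must be added to that of the helper. When $\sigma_B<\sigma_*$, condition \eqref{eq:main} defines a critical range:
\[
D>\frac{\tau}{2(\sigma_*-\sigma_B)}.
\]
In the example, take $\tau=35$, close to its value for independent Gaussian errors with covariances $P_A$ and $P_B$. The critical range is then about $6.8$ for the trace and $9.6$ for the determinant. With $\sigma_B=2.7$ and the same $\tau$, the second value rises to about $136$.

As in the linearized model, condition \eqref{eq:main} does not involve the noise and can be tested before measuring. Agents that know only their own fourth moments can use $\tau=k^2\ell^2$, because $\mathcal M_{4,k}\subset\mathcal C_{k^2\ell^2}$. With this choice, \eqref{eq:main} is only a sufficient condition over $\mathcal M_{4,k}$.

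These are worst-case statements. The laws used in Theorem~\ref{th:network} involve rare and arbitrarily large errors. They show that consistency alone cannot certify a range update, not that such updates usually fail. The filters of Section~\ref{sec:use} are generally biased. Their bounds include this bias, but their outputs are not centered.

\section{Concluding remarks}\label{sec:conclusion}

Under consistency alone, Problem~\ref{pb} is solved for all noise-free networks, and only direct measurements to anchors matter. For two agents and the two usual costs, pertinence is characterized over $\mathcal C_\tau$ and $\mathcal G$. For these classes, the optimal cost at finite range is bracketed but not computed. Over $\mathcal M_{p,k}$, the exact threshold at finite range remains unknown.

Repeated updates raise a further question. The filters of Section~\ref{sec:use} need more information on their inputs than they certify on their outputs, and Corollary~\ref{cor:norms} shows that a single $L^p$ or sub-Gaussian bound cannot close the loop. A recursive scheme for unbounded errors could instead carry a tail bound alongside the covariance bound. The best trade-off between the two remains to be found.

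\end{document}
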